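# A One-Identity Proof that Metric Similarity Analysis Is a Pseudodistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric similarity analysis (MSA), due to Cayco-Gajic and Pellegrino, compares two neural networks by averaging the spectral ratio of their pullback metrics over an input manifold. Its central theorem states that the spectral ratio, and with it MSA, is a pseudodistance. Existing proofs verify the axioms separately, and reach the triangle inequality by proving a multiplicative estimate for three matrices and converting it to an additive one. We show instead that the spectral ratio *equals* the uniform distance between two explicit functions, each built from one of the matrices. The proof takes a few lines and uses only the spectral theorem. From this identity one reads off *i)* all the pseudodistance axioms, *ii)* independence of local coordinates, and *iii)* invariance to rotations and conformal rescalings.

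## 1 Introduction

Comparing the hidden representations of many networks calls for a dissimilarity that behaves like a distance. The triangle inequality is especially useful, since it allows clustering and nearest-neighbour methods for metric spaces to be applied to populations of models [1].

Cayco-Gajic and Pellegrino [2] proposed such a dissimilarity for the intrinsic geometry of representations. Each network induces a symmetric positive definite (SPD) matrix at every point of the input manifold. Two such matrices are compared by their *spectral ratio* (SR), and MSA is the average of this quantity. The main theoretical result of [2], given in its Theorems 2.2 and 2.4, is that SR and MSA are pseudodistances.

The triangle inequality is not visible in the definition, because generalised eigenvalues belong to a *pair* of matrices. The three sides of a triangle give three different eigenproblems, which the known proofs must relate to one another.

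To avoid this step, **we attach a function to each matrix separately**:

$$
F_G(\mathbf u,\mathbf v)=\frac{|\mathbf u|_G}{\max(|\mathbf u|_G,|\mathbf v|_G)},\qquad\text{where } |\mathbf w|_G=\sqrt{\mathbf w^\top G\mathbf w}.
$$

This gives two results:

1. ***An exact formula for the spectral ratio.*** We prove that $d_{\mathrm{SR}}(G,G')=\|F_G-F_{G'}\|_\infty$. Every expression of this form is a pseudodistance.
2. ***A coordinate-free formula for MSA.*** The function $F$ involves only ratios of lengths of tangent vectors. The same identity therefore gives the theorem for MSA together with its invariances.

### Related work

**Proofs for the spectral ratio.** The proof in [2, App. A1.1] whitens three matrices by the middle one, bounds four Rayleigh quotients, and ends with a scalar inequality. A footnote there gives the simplest earlier route that we know: $d_{\mathrm{SR}}=1-e^{-d_{\mathrm H}/2}$, where $d_{\mathrm H}$ is Hilbert's projective metric [3, 4]. The axioms for $d_{\mathrm H}$, proved for example in [5, Lemma 2.1], then pass through an increasing subadditive function. Section 3 compares both routes with ours.

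**Norm representations of Hilbert's metric.** Describing $d_{\mathrm H}$ through *logarithms* of ratios of positive functionals is classical; see [5, §§3.1–3.2] and [6, Prop. 2.3]. For SPD matrices this description reads

$$
\tfrac12 d_{\mathrm H}(G,G')=\max_{\mathbf u,\mathbf v\ne0}\left|\log\frac{|\mathbf u|_G}{|\mathbf v|_G}-\log\frac{|\mathbf u|_{G'}}{|\mathbf v|_{G'}}\right|.
$$

This is the closest antecedent of our formula, and we take the use of pairs of test vectors from it. Our observation is that replacing $\log t$ by $\min(1,t)$ produces exactly the spectral ratio, so that no reparametrisation is left to justify.

**Bounds for normalised vectors.** Upper bounds on the distance between normalised positive vectors in terms of $d_{\mathrm H}$ are well known [4, 7, 8]. Cohen and Fausti [6, §5] give a sharp one for total variation, in terms of $\tanh(d_{\mathrm H}/4)$. The upper bound in our proof is of the same kind, with normalisation by the maximum in place of the sum. To our knowledge, the exact formula for SR and its use to prove the theorem are new. Our proofs rely on none of the results cited in this section.

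## 2 Theoretical framework

We first recall the objects defined in [2]. We then state the identity for matrices, its counterpart on a manifold, and the resulting invariances. Complete proofs are in Appendix A1.

**The pullback metric.** Let $(\mathcal M,g)$ be an $m$-dimensional Riemannian manifold of inputs, with $m\geq 1$ and $0<\mathrm{Vol}_g(\mathcal M)<\infty$ so that averages are defined. An input embedding $\psi$ and a network $\varphi$ give a map

$$
\mathcal M\xrightarrow{\ \psi\ }\mathbb R^{n_{\rm in}}\xrightarrow{\ \varphi\ }\mathbb R^n .
$$

If $J(p)$ is its Jacobian in local coordinates, the pullback metric has matrix $G^\varphi(p)=J(p)^\top J(p)$. Thus $|\mathbf u|_{G^\varphi(p)}=\|J(p)\mathbf u\|_2$ is the length of the tangent vector $\mathbf u$ after it is pushed forward to the hidden layer.

The matrix $G^\varphi(p)$ is SPD when $\varphi\circ\psi$ is an immersion. We need only that it is measurable in $p$ and SPD almost everywhere. The width $n$ may differ between networks.

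**The spectral ratio.** At a single point, the comparison is between two SPD matrices.

**Definition 2.1** (Spectral ratio [2]). For SPD matrices $G,G'\in\mathbb R^{m\times m}$, let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of the problem $G\mathbf v=\lambda G'\mathbf v$. Set

$$
d_{\mathrm{SR}}(G,G')=1-\sqrt{\lambda_m/\lambda_1}.
$$

**Definition 2.2** (Relative length). For an SPD matrix $G$ and nonzero $\mathbf u,\mathbf v\in\mathbb R^m$, set

$$
F_G(\mathbf u,\mathbf v)=\frac{|\mathbf u|_G}{\max(|\mathbf u|_G,|\mathbf v|_G)}\in(0,1].
$$

We write $\|\cdot\|_\infty$ for the supremum norm over all such pairs.

In words, $F_G$ is the length of $\mathbf u$ as a fraction of the longer of the two vectors. For example, take $G=\mathrm{diag}(4,1)$ and $G'=I$, so that $d_{\mathrm{SR}}(G,G')=\frac12$. At the pair $(\mathbf e_2,\mathbf e_1)$ we have $F_G=\frac12$ and $F_{G'}=1$, which also differ by $\frac12$. The following theorem says that the largest such disagreement is always the spectral ratio.

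**Theorem 2.3** (The spectral ratio is a uniform distance). *For all SPD matrices $G,G'\in\mathbb R^{m\times m}$,*

$$
d_{\mathrm{SR}}(G,G')=\|F_G-F_{G'}\|_\infty. \tag{1}
$$

*In particular, $d_{\mathrm{SR}}$ is a pseudodistance: $d_{\mathrm{SR}}(G,G)=0$, $d_{\mathrm{SR}}(G,G')=d_{\mathrm{SR}}(G',G)$, and*

$$
d_{\mathrm{SR}}(G,G'')\le d_{\mathrm{SR}}(G,G')+d_{\mathrm{SR}}(G',G'')
$$

*for every SPD matrix $G''$ of the same size.* [Proof: A1.1]

**Metric similarity analysis.** Averaging over the inputs turns this pointwise comparison into a comparison of networks.

**Definition 2.4** (MSA [2]). Let $\mathrm d\mu=\mathrm{dvol}_g/\mathrm{Vol}_g(\mathcal M)$. For two networks on $\mathcal M$, set

$$
d_{\mathrm{MSA}}(\varphi^1,\varphi^2)=\int_{\mathcal M}d_{\mathrm{SR}}\big(G^{\varphi^1}(p),G^{\varphi^2}(p)\big)\,\mathrm d\mu(p),
$$

where at each point the two matrices are written in the same chart.

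**Theorem 2.5** (MSA is an averaged uniform distance). *The integral defining MSA exists, does not depend on the charts, and satisfies*

$$
d_{\mathrm{MSA}}(\varphi^1,\varphi^2)=\int_{\mathcal M}\big\|F_{G^{\varphi^1}(p)}-F_{G^{\varphi^2}(p)}\big\|_\infty\,\mathrm d\mu(p). \tag{2}
$$

*In particular, $d_{\mathrm{MSA}}$ is a pseudodistance with values in $[0,1]$.* [Proof: A1.1]

These two statements contain Theorems 2.2 and 2.4 of [2] in full. The proof never uses that the metrics come from networks, so it also covers the Fisher–Rao metrics of statistical manifolds.

**Mathematical guarantees.** By (2), any change to a network that preserves ratios of lengths within each tangent space leaves MSA unchanged. This recovers the rotation and conformal invariances established in [2].

**Proposition 2.6** (MSA compares conformal classes). *The value $d_{\mathrm{MSA}}(\varphi^1,\varphi^2)$ is unchanged if either network is followed by an orthogonal map, or if either metric is multiplied by a positive measurable function on $\mathcal M$. It is zero exactly when the two metrics are proportional at almost every point.* [Proof: A1.2]

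## 3 Comparison with earlier proofs

The route through Hilbert's metric is the stronger baseline, so we give it in its most economical form, without cones or logarithms. Write $s=1-d_{\mathrm{SR}}$. That route has four steps:

1. Identify $\sqrt{\lambda_m}$ and $\sqrt{\lambda_1}$ as the best constants comparing $|\cdot|_G$ with $|\cdot|_{G'}$ (the Rayleigh bounds).
2. Check separation, and obtain symmetry by showing that exchanging the matrices inverts these constants.
3. Chain the bounds through a third matrix to get $s(G,G'')\ge s(G,G')\,s(G',G'')$. This is the triangle inequality for $d_{\mathrm H}$.
4. Convert the product to a sum by proving $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$.

Our proof keeps the first step. It replaces the other three by one observation about two matrices: $F_G$ and $F_{G'}$ differ by at most $1-s$, with equality at the extreme eigenvectors. The only triangle inequality it uses is the one for real numbers.

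| Ingredient | Proof in [2] | Via Hilbert's metric | Via (1) |
|---|:-:|:-:|:-:|
| Rayleigh bounds | ✓ | ✓ | ✓ |
| Whitening a triple of matrices | ✓ | – | – |
| Separate argument for symmetry | ✓ | ✓ | – |
| Estimate linking three eigenproblems | ✓ | ✓ | – |
| Scalar subadditivity inequality | ✓ | ✓ | – |
| Sharp bound on $F_G-F_{G'}$ | – | – | ✓ |

**Table 1: Ingredients of the three proofs.** A tick means that the ingredient is used.

## 4 Discussion

**Summary.** The spectral ratio is the largest disagreement between two metrics about the relative length of two vectors, and MSA is the mean of this disagreement over the inputs. In this form, the pseudodistance axioms and the invariances can be read from the formula.

**Limitations.** The pseudodistance theorem and the invariances are due to [2]; our contribution is identity (1) and the proof it provides. The argument through Hilbert's metric is already short, so the saving over it lies more in the number of steps than in the number of lines. The identity also gives no faster algorithm, since its maximising pair consists of the extreme generalised eigenvectors.

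**Future work.** SR depends on only two eigenvalues, and Yavari and Zamani Esfahlani [9] report that an MSA-style baseline discriminates poorly between layers under random projections. Replacing the supremum in (2) by an average over test vectors, drawn from a fixed distribution determined by $g$, still gives a pseudodistance. Whether such variants discriminate better is an empirical question.

# Appendix

## A1 Metric similarity analysis

### A1.1 Pseudodistance function

*Proof of Theorem 2.3.* Put $a=\sqrt{\lambda_m}$ and $b=\sqrt{\lambda_1}$. The matrix $(G')^{-1}G$ is self-adjoint for the inner product $G'$, so the spectral theorem gives a $G'$-orthonormal basis with $G\mathbf v_i=\lambda_iG'\mathbf v_i$. For $\mathbf w=\sum_i w_i\mathbf v_i$,

$$
|\mathbf w|_{G'}^2=\sum_i w_i^2,\qquad |\mathbf w|_G^2=\sum_i\lambda_iw_i^2. \tag{A1}
$$

Passing from $G'$ to $G$ therefore multiplies the numerator and the denominator of $F$ each by a factor in $[a,b]$. So at any pair $(\mathbf u,\mathbf v)$, the smaller of $F_G$ and $F_{G'}$ is at least $a/b$ times the larger. Since the larger is at most $1$, they differ by at most $1-a/b$. At the pair $(\mathbf v_m,\mathbf v_1)$ their values are $a/b$ and $1$. Hence

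$$
\|F_G-F_{G'}\|_\infty=1-a/b=d_{\mathrm{SR}}(G,G').
$$

The three axioms are now those of the uniform distance between functions. ∎

*Proof of Theorem 2.5.* By (1), the integrands in Definition 2.4 and in (2) are equal. The latter is a supremum over pairs of nonzero tangent vectors of an expression in their lengths, so it does not depend on the chart. It takes values in $[0,1]$. It is measurable because, within a chart, continuity in $(\mathbf u,\mathbf v)$ lets us restrict the supremum to the countably many pairs with rational coordinates. Integrating the three pointwise axioms against the probability measure $\mu$ completes the proof. ∎

### A1.2 Invariance to rotations and conformal rescaling

*Proof of Proposition 2.6.* Following a network by an orthogonal map $Q$ changes no length, since $\|QJ(p)\mathbf u\|_2=\|J(p)\mathbf u\|_2$. Multiplying a metric by $\Omega(p)>0$ multiplies both the numerator and the denominator of $F$ by $\sqrt{\Omega(p)}$. In both cases $F$ is unchanged, and hence so is (2).

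The integrand is nonnegative, so $d_{\mathrm{MSA}}=0$ exactly when $\lambda_1(p)=\lambda_m(p)$ for almost every $p$. By (A1), this equality holds at $p$ exactly when $G^{\varphi^1}(p)$ is a positive multiple of $G^{\varphi^2}(p)$. ∎
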